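# OPTIMAL ORDER OF ITERATION WITH MEMORY, LINEAR INFORMATION AND FINITE SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how well a simple real zero of a function of smoothness $s$, $1<s\le\infty$, can be approximated from $n$ adaptively chosen continuous linear functionals. Finite $s$ denotes Hölder smoothness, and $s=\infty$ denotes entire functions. For functions in a fixed ball about the identity, and a start within a small distance $\varepsilon$ of the zero, the least worst-case error lies between $(c\varepsilon)^{p_n}$ and $(C\varepsilon)^{p_n}$. The constants depend only on $s$. The exponents $p_n$ are generalized Fibonacci numbers, equal to $2^{n-1}$ when $1\le n\le s$. With high probability the lower bound also holds for randomized algorithms with Borel rules.

We obtain the optimal order of iteration for every $s$, with and without memory. With unlimited memory it is $2$ per evaluation for entire functions. For $C^2$ functions it is $(1+\sqrt5)/2$, so the secant method is optimal. For methods with Borel rules these order bounds hold at almost every function, in the sense of prevalence. The recently proved Kung–Traub conjecture is the case of $s=\infty$ without memory.

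## 1. INTRODUCTION

Our subject is the accuracy with which a simple zero of a scalar function $f$ can be found from a given number of evaluations. Kung and Traub [74] constructed iterations without memory of order $2^{n-1}$ which use $n$ evaluations. They proved this order optimal among Hermite interpolatory iterations, proved the bound $2^n$ for iterations using values of $f$ alone, and conjectured that $2^{n-1}$ is optimal in general. Woźniakowski [76] and Wasilkowski [81] settled further cases.

Colbrook [26] has now proved the conjecture. For each deterministic iteration without memory using $n$ values of $f$ or its derivatives, he constructs an entire function at which every order above $2^{n-1}$ fails. His estimate at a fixed scale allows arbitrary linear functionals, with a constant which depends on $n$ and is obtained by compactness. See also Castro Marín [26], who treats values of $f$ and $f'$ and systems of equations, and who cites an earlier preprint of his own on the conjecture.

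We go beyond this result in three directions. Throughout, an evaluation may be any continuous linear functional.

1. **Finite smoothness.** For every $s>1$ we find the optimal order $p_n$ of an iteration without memory which uses $n$ evaluations. It equals $2^{n-1}$ exactly when $s\ge n$. On $C^2$ the optimal orders are $1,2,3,5,8,\dots$.

2. **Memory.** Our main result, Theorem 6.1, shows that on a ball about the identity the optimal error is $(\Theta(\varepsilon))^{p_n}$, uniformly in $n$ and in small $\varepsilon$. A single function gives the lower bound for all $n$ at once. Hence, for entire functions, no amount of memory gives an order above $2^N$ with $N$ evaluations per step.

3. **Typical functions and randomization.** If the rules of the method are Borel, the order bounds hold at almost every function, not only at a specially constructed one. The error bound holds with high probability for randomized methods with Borel rules.

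Earlier bounds with memory restrict the information. Brent, Winograd and Wolfe [73] proved the bound $d+2$ per step when a step evaluates $f,\dots,f^{(d)}$ at one point. Werschulz [81] proved the bound $2^N$ for Hermitian information. For finite smoothness the closest work we know is that of Wang, Chen and Xia [26]. They find the deterministic minimax rate for concave functions and $1<s\le4$, when each query returns a value and a slope at the same point. Novak, Ritter and Woźniakowski [95] showed that the average cost of reaching error $\tau$ is of order $\log\log(1/\tau)$ under a conditional Wiener measure.

Two ideas are borrowed. From Colbrook we take the use of zeros of Wronskians as points which the zero of $f$ must avoid. Lemma 4.1 is an explicit form of his product estimate, with a different proof. The construction of one function by corrections which preserve all earlier answers goes back to Brent, Winograd and Wolfe. The new ingredients are perturbations which oscillate on the scale of an earlier error, exceptional sets which serve for all later steps at once, and a probability measure which does not depend on the algorithm. We do not treat complex zeros or grouped evaluations, both of which Colbrook considers.

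Section 2 contains the definitions, and Section 3 the iterations which attain our bounds. Sections 4 and 5 construct difficult functions. The main theorem is proved in Section 6 and the optimal order theorems in Section 7. Section 8 tabulates the exponents.

## 2. DEFINITIONS

Fix $s\in(1,\infty]$. For finite $s$ write $s=m+\nu$, where $m\ge1$ is an integer and $0<\nu\le1$. For $s=\infty$ put $m=\infty$. Let $J=[-1,1]$. The space $X$ is defined as follows.

- If $s$ is finite, $X$ consists of the $f\in C^m(\mathbb R)$ for which $f^{(m)}$ is $\nu$-Hölder on bounded intervals. When $s$ is an integer we require $f\in C^s(\mathbb R)$. Let $\|f\|_R$ be the largest of $\sup|f|,\dots,\sup|f^{(m)}|$ and the $\nu$-Hölder constant of $f^{(m)}$, all taken on $[-R,R]$. Put $\|f\|=\|f\|_1$.
- If $s=\infty$, $X$ consists of the entire functions which are real on $\mathbb R$. Let $\|f\|_R=\max_{|z|\le R}|f(z)|$ and $\|f\|=\|f\|_4$.

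The seminorms $\|\cdot\|_R$ make $X$ a Fréchet space. In both cases $|f|\le\|f\|$ and $|f'|\le\|f\|$ on $J$. Let
$$D=\{f\in X: f'\ne0\text{ on }J,\ f\text{ has a zero }\alpha_f\in(-1,1)\},$$
$$F=\{f\in X:\|f-\mathrm{id}\|\le\tfrac14\},$$
where $\mathrm{id}(t)=t$. The set $D$ is open and contains $F$. We often write $\alpha$ for $\alpha_f$.

An *evaluation* is a continuous linear functional $L:X\to\mathbb R$. An *algorithm* receives a starting point $x_0$. For $n=1,2,\dots$ it chooses an evaluation $L_n$ as a function of $x_0,y_1,\dots,y_{n-1}$ and obtains $y_n=L_nf$. It then returns a number $x_n$ which is a function of $x_0,y_1,\dots,y_n$. These rules are arbitrary, and there is no limit on memory.

The algorithm is *measurable* if $x_n$ is a Borel function of $(x_0,y_1,\dots,y_n)$ and $L_nf$ is a Borel function of $(x_0,y_1,\dots,y_{n-1},f)$. In a *randomized* algorithm the rules are Borel functions of these arguments and of a real random seed independent of the input.

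An *iteration without memory using $N$ evaluations* is a map $\phi$ such that $\phi(f)(x)$ is the output $x_N$ of a fixed algorithm started at $x$. Its *order at* $f\in D$ is
$$p(\phi,f)=\sup\{p:\ \phi(f)(x)-\alpha=O(|x-\alpha|^p)\text{ as }x\to\alpha\}.$$

Following Hunt, Sauer and Yorke [92], we call a subset of $X$ *shy* if it lies in a Borel set all of whose translates are null for one compactly supported probability measure. In finite dimension this notion gives the Lebesgue null sets. A property holds for *almost every* $f\in D$ if the subset of $D$ where it fails is shy.

Finally, let $w_k=1$ for $1\le k\le m$. For finite $s$ let $w_{m+1}=\nu$ and $w_k=0$ for $k>m+1$. Define
$$p_0=1,\qquad p_n=\sum_{k=1}^n w_kp_{n-k}\quad(n\ge1),\tag{2.1}$$
and let $\lambda>1$ be the root of $\sum_{k\ge1}w_k\lambda^{-k}=1$. Induction gives $c'\lambda^n\le p_n\le\lambda^n$ for some $c'=c'(s)>0$. For $n\ge1$ we have $p_n\le2^{n-1}$, with equality exactly when $n\le s$.

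**Example 2.1.** The values $f^{(j)}(z)$ with $j\le s$ and $z\in\mathbb R$ are evaluations, and so are integrals of $f$ over bounded intervals. For $s=\infty$ the iterations of Kung and Traub [74] are iterations without memory in our sense. Rules which are defined only for some data are extended arbitrarily.

**Example 2.2.** If $s=\infty$, then $p_n=2^{n-1}$ for $n\ge1$ and $\lambda=2$. If $s=2$, then $p_n=p_{n-1}+p_{n-2}$ for $n\ge2$ and $\lambda=(1+\sqrt5)/2$.

## 3. A FAMILY OF INTERPOLATORY ITERATIONS

Let $x_1=x_0-f(x_0)$. For $n\ge2$ put $d=\min(n,m+1)$, and let $Q$ be the polynomial of degree less than $d$ with $Q(f(x_{n-k}))=x_{n-k}$ for $k=1,\dots,d$. Define
$$x_n=Q(0).\tag{3.1}$$
If these values of $f$ are not distinct, or if $f(x_{n-1})=0$, put $x_n=x_{n-1}$ instead. The computation of $x_n$ uses $n$ values of $f$.

For $n\le m+1$ this is the iteration $\psi_n$ of Kung and Traub with parameter $-1$. After that it is inverse interpolation with memory, as in Traub [64]. For $s\le2$ it is the secant method. The method is classical, but we need an estimate which is uniform in $n$.

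**Theorem 3.1.** *For each $f\in D$ there are $C,\varepsilon_0>0$ such that, if $|x_0-\alpha|\le\varepsilon_0$, the algorithm (3.1) satisfies*
$$|x_n-\alpha|\le(C|x_0-\alpha|)^{p_n}\qquad(n\ge1).$$
*For $f\in F$ the constants can be chosen to depend only on $s$.*

**Proof.** Let $G$ be the inverse of $f|_J$. We claim that there are $\eta>0$ and $A\ge1$, with $|f'|\le A$ on $J$, such that for $n\ge2$
$$|x_n-\alpha|\le A\prod_{k=1}^n\bigl(A|f(x_{n-k})|\bigr)^{w_k}\tag{3.2}$$
whenever $x_0,\dots,x_{n-1}$ lie in $J$ and have distinct nonzero values in $[-\eta,\eta]$.

With $\eta_k=f(x_{n-k})$, the interpolation error is
$$|x_n-\alpha|=\bigl|G[\eta_1,\dots,\eta_d,0]\bigr|\,|\eta_1\cdots\eta_d|.$$
Suppose $s$ is finite. The identity $G'=1/(f'\circ G)$ bounds $G',\dots,G^{(m)}$ and the $\nu$-Hölder constant of $G^{(m)}$ on an interval about $0$. The interval and the bounds are uniform over $F$. This gives (3.2) when $d\le m$. When $d=m+1$ we use
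$$\eta_d\,G[\eta_1,\dots,\eta_d,0]=G[\eta_1,\dots,\eta_m,\eta_d]-G[\eta_1,\dots,\eta_m,0],$$
which is $O(|\eta_d|^\nu)$ by the Hermite–Genocchi formula.

Suppose $s=\infty$. Then $G$ is holomorphic on a closed disc $|y|\le R$. For $f\in F$, Rouché's theorem allows $R=2$ and gives $|G|\le3$. If $\eta\le R/2$, Cauchy's formula bounds the divided difference by $(2/R)^d\max|G|$. This proves the claim.

Choose $\Gamma\ge A$ with $\Gamma^{w_2}\ge A^{3+w_2}$. Put $C=\Gamma A(1+A)$, $e=C|x_0-\alpha|$ and $e_n=\Gamma|f(x_n)|$, and suppose $e$ is small. Then $x_0,x_1\in J$ and $|x_1-\alpha|\le e$. Also $e_1\le(1+A)e_0\le e$. If some $x_k$ equals $\alpha$, so do all later iterates, and we need only consider the earlier ones.

For $n\ge2$ the exponents in (3.2) add up to at least $1+w_2$. Therefore, by induction,
$$A\Gamma|x_n-\alpha|\le\prod_{k=1}^ne_{n-k}^{w_k}\le e^{p_n},\qquad x_n\in J,\qquad e_n\le\prod_{k=1}^ne_{n-k}^{w_k}\le e^{p_n}.$$
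The values of $f$ remain distinct during the induction. Indeed $f(x_1)\ne f(x_0)$, while $e_2\le(1+A)e^{w_2}e_0<e_0$ and $e_n\le e^{w_2}e_{n-1}<e_{n-1}$ for $n\ge2$. QED

## 4. PERTURBATIONS WHICH PRESERVE THE EVALUATIONS

A polynomial can vanish at $n$ given points and still be as large, at another point, as the product of the distances to them. We show that arbitrary linear functionals behave in the same way, once each is replaced by a finite set of points.

Let $\mathcal P_n$ be the space of complex polynomials of degree at most $n$. Let $|P|$ be the sum of the moduli of the coefficients of $P$.

**Lemma 4.1.** *Let $\Lambda_1,\dots,\Lambda_n$ be complex linear functionals on $\mathcal P_n$. There are sets $Z_1,\dots,Z_n\subset\mathbb C$ with the following properties.*

1. *$Z_k$ has at most $n^2$ points and depends only on $n,\Lambda_1,\dots,\Lambda_k$.*
2. *Suppose that $|\zeta|=1$, that $1\ge r_1\ge\dots\ge r_n>0$, and that $\operatorname{dist}(\zeta,Z_k)\ge r_k$ for each $k$. Then some $P\in\mathcal P_n$ satisfies*
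$$P(\zeta)=1,\qquad\Lambda_1P=\dots=\Lambda_nP=0,\qquad|P|\le\frac{2^{6n^2}}{r_1\cdots r_n}.$$

**Proof.** For $n=0$ take $P=1$. Let $n\ge1$. Let $H_0(z)\in\mathcal P_n$ be the polynomial $\omega\mapsto(\omega-z)^n$, and put $v_k(z)=\Lambda_kH_0(z)$. This is a polynomial in $z$ of degree at most $n$.

Define $q_k=v_k$ if $v_k$ is not in the span of $q_1,\dots,q_{k-1}$. Otherwise let $q_k$ be the first of $1,z,\dots,z^n$ which is not in that span. Then $q_1,\dots,q_k$ are independent and their span contains $v_k$. Their Wronskian $W_k$ is a nonzero polynomial of degree at most $n^2$. Let $Z_k$ be its zero set, and put $W_0=1$, $Z_0=\emptyset$. Property 1 holds.

The operator $T_kv=\operatorname{Wr}(q_1,\dots,q_k,v)/W_k$ is the unique monic differential operator of order $k$ which annihilates $q_1,\dots,q_k$. Its coefficients have poles only in $Z_k$. Since $T_{k-1}q_k=W_k/W_{k-1}$, uniqueness gives the classical factorization
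$$T_k=\Bigl(\frac d{dz}-u_k\Bigr)T_{k-1},\qquad u_k=\frac{W_k'}{W_k}-\frac{W_{k-1}'}{W_{k-1}}.$$

Put $H_k=T_kH_0$, where $T_k$ acts on each coefficient as a function of $z$. Then $\Lambda_kH_n(\zeta)=(T_nv_k)(\zeta)=0$ for every $k$. At $\omega=z$, all $z$-derivatives of $(\omega-z)^n$ of order below $n$ vanish. Hence the polynomial $H_n(\zeta)$ has the value $(-1)^nn!$ at $\zeta$. We take $P=(-1)^nH_n(\zeta)/n!$.

To estimate $P$, put $r_0=1$ and $\Delta_k=\{z:|z-\zeta|\le2^{-k}r_k\}$. The function $H_k$ is holomorphic near $\Delta_k$, and $|H_0|\le3^n$ on $\Delta_0$. For $k\ge1$, each point of $\Delta_k$ is at distance at least $r_k/2$ from $Z_k\cup Z_{k-1}$. So $|u_k|\le4n^2/r_k$ there. The disc of radius $2^{-k}r_k$ about such a point lies in $\Delta_{k-1}$. By Cauchy's estimate and $n^2\le2^{n+1}$,
$$\sup_{\Delta_k}|H_k|\le\frac{2^k+4n^2}{r_k}\sup_{\Delta_{k-1}}|H_{k-1}|\le\frac{9\cdot2^n}{r_k}\sup_{\Delta_{k-1}}|H_{k-1}|.$$
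Thus $r_1\cdots r_n|P|\le(27\cdot2^n)^n\le2^{6n^2}$. QED

We now pass from polynomials to $X$. Let $0<\kappa\le2^{-6}$. A *scale* for $\kappa$ is a sequence $\rho_0,\rho_1,\dots$ of integer powers of $2$ such that
$$\rho_n\le\kappa^{4(n+1)^2}\,\Pi_n,\qquad\Pi_n=\prod_{k=1}^n\rho_{n-k}^{w_k}\qquad(n\ge0).\tag{4.1}$$
Here $\Pi_0=1$. It follows that $1>\rho_0>\rho_1>\cdots$ and $\rho_n\to0$. One may think of $\rho_n$ as the uncertainty in $\alpha$ after $n$ evaluations.

Put $h_n=\rho_{n-m-1}$ if $n>m$, and $h_n=1$ otherwise. With the convention $1^\infty=1$, we have in both cases
$$\prod_{k=0}^{n-1}\max(1,h_n/\rho_k)=h_n^s/\Pi_n.\tag{4.2}$$
Define a real linear map $S_n:\mathcal P_n\to X$ by
$$S_nP(t)=\kappa^{(n+1)^2}h_n^s\operatorname{Re}P(e^{it/h_n})\qquad(t\in\mathbb R).$$

For finite $s$, the function $\cos(\xi t+\theta)$ with $\xi\ge0$ has all its seminorms at most $2\max(1,\xi)^s$. For $s=\infty$ we have $h_n=1$, and $\|\cos(jt+\theta)\|_R\le e^{jR}$. Since $\kappa^{(n+1)^2}\le\kappa2^{-n-n^2}$, it follows that
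$$\|S_nP\|_R\le B_R\,\kappa\,2^{-n}|P|,\tag{4.3}$$
where $B_R\ge1$ depends only on $s$ and $R$. Write $B$ for the constant belonging to $\|\cdot\|$. Let
$$K=\Bigl\{\sum_{n\ge0}S_nP_n:\ P_n\in\mathcal P_n,\ |P_n|\le1\Bigr\}.$$
The set $K$ is compact in $X$, and each $g\in K$ has $\|g\|_R\le2B_R\kappa$. For a subset $E$ of $\mathbb R$, $|E|$ denotes Lebesgue measure.

**Lemma 4.2.** *Fix $\kappa$ and a scale. To any sequence of evaluations $L_1,L_2,\dots$ we can assign open sets $E_1,E_2,\ldots\subset\mathbb R$, where $E_k$ depends only on $L_1,\dots,L_k$, such that:*

1. *$|E_k\cap I|\le(2\kappa)^k\rho_{k-1}$ for every interval $I$ of length $\rho_{k-1}$.*
2. *If $n\ge0$ and $t\notin E_1\cup\dots\cup E_n$, then some $P\in\mathcal P_n$ satisfies*
$$|P|\le\kappa^{n+1},\qquad S_nP(t)=\rho_n,\qquad L_k(S_nP)=0\quad(1\le k\le n).$$

**Proof.** For each $n\ge1$ apply Lemma 4.1 to the complex linear functionals
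$$\Lambda_kP=L_k(S_nP)-iL_k(S_n(iP)),\qquad 1\le k\le n,$$
and call the resulting sets $Z_{k,n}$. Define
$$r_{k,n}=\kappa^{n+1}\min(1,\rho_{k-1}/h_n),$$
$$E_{k,n}=\{t:\operatorname{dist}(e^{it/h_n},Z_{k,n})<r_{k,n}\},\qquad E_k=\bigcup_{n\ge k}E_{k,n}.$$
The set $E_k$ is open and depends only on $L_1,\dots,L_k$.

A disc of radius $r$ meets the unit circle in a set of length at most $2\pi r$. So each period of length $2\pi h_n$ meets $E_{k,n}$ in measure at most $2\pi n^2r_{k,n}h_n$. The interval $I$ is covered by at most $\max(1,\rho_{k-1}/h_n)$ periods. Hence
$$|E_{k,n}\cap I|\le2\pi n^2\kappa^{n+1}\rho_{k-1}\le2\pi(2\kappa)^{n+1}\rho_{k-1}.$$
The sum over $n\ge k$ is at most $8\pi\kappa(2\kappa)^k\rho_{k-1}$. This proves property 1.

For property 2, note that $r_{k,n}$ does not increase with $k$. Lemma 4.1 with $\zeta=e^{it/h_n}$, together with (4.2), gives a polynomial $P_*$ with $P_*(\zeta)=1$, $\Lambda_kP_*=0$ for $k\le n$, and
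$$|P_*|\le2^{6n^2}\kappa^{-n(n+1)}h_n^s/\Pi_n\le\kappa^{-2(n+1)^2}h_n^s/\Pi_n.$$
Take $P=\rho_n\kappa^{-(n+1)^2}h_n^{-s}P_*$. By (4.1), $|P|\le\kappa^{(n+1)^2}\le\kappa^{n+1}$. Moreover $S_nP(t)=\rho_n$ and $L_k(S_nP)=\operatorname{Re}\Lambda_kP=0$. QED

## 5. TWO THEOREMS ON HARD FUNCTIONS

Fix $\kappa$ and a scale. An *$n$-cell* is an interval $[j\rho_n,(j+1)\rho_n]$ with $j\in\mathbb Z$. For $f\in D$ let $I_n(f)$ be the $n$-cell containing $\alpha_f$; if there are two, take the one on the right. These cells are nested and lie in $J$.

It is convenient to give the algorithm extra information. An *assisted algorithm* is told $I_n=I_n(f)$ at each stage $n\ge0$. From $I_n$ and $y_1,\dots,y_n$ it computes an output $x_n$ and chooses $L_{n+1}$. Measurability is defined as before. We call $f\in D$ *hard* for the algorithm if, for every $n\ge0$, $\alpha_f$ is not an endpoint of $I_n(f)$ and
$$|x_n-\alpha_f|\ge\kappa^{n+1}\rho_n.\tag{5.1}$$

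Let $U_{n+1}$ be the union of $E_{n+1}$ with the open intervals of radius $\kappa^{n+1}\rho_n$ about $x_n$ and about the two endpoints of $I_n$. This open set is determined by $I_n,y_1,\dots,y_n$. By Lemma 4.2,
$$|U_{n+1}\cap I_n|\le3(2\kappa)^{n+1}\rho_n.\tag{5.2}$$
If $\alpha_f$ lies in none of the sets $U_k$, then $f$ is hard.

For integers $M\ge2$ put
$$D_M=\{f\in D:\ 1/M\le|f'|\le M\text{ on }J,\ |\alpha_f|\le1-1/M\},$$
$$\kappa_M=\min\bigl(2^{-6},\,1/(8BM^2)\bigr).$$
The sets $D_M$ are closed and increasing, and their union is $D$. If $f\in D_M$ and $\|g\|\le1/(4M^2)$, then $f+g\in D_{2M}$. Indeed, the bounds on the derivative are immediate, and $|f|\ge1/(2M^2)$ at the points $\alpha_f\pm1/(2M)$. In particular, for $\kappa\le\kappa_M$,
$$D_M+K\subset D_{2M},\qquad D_M-K\subset D_{2M}.\tag{5.3}$$

**Theorem 5.1.** *Let $f_0\in D_M$ and $\kappa\le\kappa_M$. For every scale and every assisted algorithm, $f_0+K$ contains a hard function.*

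**Proof.** Put $d_n=\sum_{k=1}^n3(2\kappa)^k$, so that $d_n<1$. We construct nested cells $I_n$, answers $y_n$, and functions $f_n=f_0+\sum_{j<n}S_jP_j$ with $|P_j|\le1$. When the algorithm is given these cells and answers, the following will hold:

- $f_n$ has its zero in $I_n$;
- $L_kf_n=y_k$ for $k\le n$;
- the set $V_n=U_1\cup\dots\cup U_n$ satisfies $|V_n\cap I_n|\le d_n\rho_n$.

Start with $I_0=I_0(f_0)$. At stage $n$ the algorithm produces $x_n$ and $L_{n+1}$, and these determine $U_{n+1}$. By (5.2), $|V_{n+1}\cap I_n|\le d_{n+1}\rho_n$. By averaging, some $(n+1)$-cell $I_{n+1}\subset I_n$ has $|V_{n+1}\cap I_{n+1}|\le d_{n+1}\rho_{n+1}$.

Choose $t\in I_{n+1}\setminus V_{n+1}$, and let $P$ be given by Lemma 4.2 for this $t$ and $n$. Put
$$P_n=-\frac{f_n(t)}{\rho_n}P,\qquad f_{n+1}=f_n+S_nP_n,\qquad y_{n+1}=L_{n+1}f_{n+1}.$$
By (5.3), $|f_n(t)|\le2M\rho_n$, so $|P_n|\le2M\kappa\le1$. We have $f_{n+1}(t)=0$, and the first $n$ answers are unchanged. This completes the induction.

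The $f_n$ converge in $X$ to some $f\in f_0+K$. Its zero $\alpha$ is the common point of the cells, and $L_kf=y_k$ for all $k$ by continuity. If $\alpha$ belonged to the open set $U_k$, then $I_n\subset U_k\subset V_n$ for large $n$, contrary to $d_n<1$. So $\alpha$ lies in no $U_k$. In particular it is interior to every $I_n$, whence $I_n=I_n(f)$. The run which we constructed is therefore the run on $f$, and $f$ is hard. QED

For measurable algorithms, most functions in $f_0+K$ are hard. Let $\mu$ be the distribution of $\sum S_nP_n$ when the $P_n$ are independent and uniformly distributed in the unit balls of the spaces $\mathcal P_n\cong\mathbb R^{2n+2}$. This measure depends on $\kappa$ and the scale, but not on the algorithm. We need a form of Fubini's theorem.

**Lemma 5.1.** *Let affine functions $\ell_1,\dots,\ell_n$ on a Euclidean space be chosen successively, each depending on the values of its predecessors. The sets on which all $n$ values are fixed are affine subspaces; call them fibres. Let $A$ and $Y$ be Borel sets, and let $\gamma>0$. If $\operatorname{vol}_T(A\cap T)\le\gamma\operatorname{vol}_T(Y\cap T)$ for every fibre $T$, then $\operatorname{vol}A\le\gamma\operatorname{vol}Y$. Here $\operatorname{vol}_T$ is Lebesgue measure on $T$.*

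**Proof.** We use induction on $n$, the case $n=0$ being trivial. If $\ell_1$ is constant, omit it. Otherwise its level sets are parallel hyperplanes. Apply the induction hypothesis in each hyperplane and integrate. QED

**Theorem 5.2.** *Let $f_0\in D_M$ and $\kappa\le\kappa_M$. For every scale and every measurable assisted algorithm,*
$$\mu\{g:\ f_0+g\text{ is not hard}\}\le160M^2\kappa.$$

**Proof.** The events $\alpha\in U_k$ are Borel. To see this, note that the Wronskians in Lemma 4.1 have coefficients which are Borel functions of the functionals. Also, for a nonzero polynomial, having a zero within distance less than $r$ of $\zeta$ is an open condition on the polynomial and $\zeta$.

We shall show that for each $n\ge0$
$$\Pr\{\alpha\in U_{n+1},\ \alpha\notin U_1\cup\dots\cup U_n\}\le40M^2(2\kappa)^{n+1}.\tag{5.4}$$
The theorem follows by summing over $n$.

Fix $n$ and all $P_j$ with $j\ne n$. Write $f_Q$ for the function $f_0+\sum S_jP_j$ with $P_n=Q$. Put $\sigma=4M\kappa^{n+1}<1$. Then
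$$\Pr\{|Q|>1-\sigma\}\le(2n+2)\sigma\le4M^2(2\kappa)^{n+1}.\tag{5.5}$$

For an $n$-cell $I\subset J$, let $Y_I$ be the set of $Q$ with $|Q|\le1$ and $I_n(f_Q)=I$. These sets partition the unit ball. Let $A_I$ consist of the $Q\in Y_I$ for which $|Q|\le1-\sigma$ and the event in (5.4) occurs. In view of (5.5), it suffices to prove
$$\operatorname{vol}A_I\le36M^2(2\kappa)^{n+1}\operatorname{vol}Y_I.\tag{5.6}$$

For every $Q\in\mathcal P_n$, run the algorithm on $f_Q$ up to stage $n$, giving it the cells which contain $I$, whether or not they are correct. For $Q\in Y_I$ this is the true run. The answers $y_1,\dots,y_n$ are successively chosen affine functions of $Q$. By Lemma 5.1 it is enough to prove (5.6) in each fibre $T$ which meets $A_I$.

On $T$ the evaluations $L_1,\dots,L_{n+1}$ and the sets $U_1,\dots,U_{n+1}$ are fixed. Since $T$ meets $A_I$, some $t\in I$ lies outside $E_1\cup\dots\cup E_n$. Let $P$ be given by Lemma 4.2 for this $t$, and put $g=S_nP$. The nonzero vector $P$ is parallel to $T$. We have $g(t)=\rho_n$, and $|g'|\le B\kappa\le\frac12$ on $J$. Therefore
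$$\rho_n/2\le g\le3\rho_n/2\qquad\text{on }I.$$

Consider a line $\{Q+\tau P:\tau\in\mathbb R\}$ with $Q\in A_I\cap T$. The function $f_{Q+\tau P}=f_Q+\tau g$ vanishes at $z\in I$ exactly when $\tau$ equals
$$\tau(z)=-f_Q(z)/g(z).$$
Since $f_Q\in D_{2M}$ has its zero in $I$, we have $|\tau(z)|\le4M$. Thus $|Q+\tau(z)P|\le1$, and so $f_Q+\tau(z)g\in D_{2M}$ for every $z\in I$. It follows that
$$\tau'(z)=-\frac{f_Q'(z)+\tau(z)g'(z)}{g(z)},\qquad\frac1{3M\rho_n}\le|\tau'(z)|\le\frac{4M}{\rho_n}.$$

The set of $\tau$ for which $Q+\tau P\in Y_I$ contains the image of the interior of $I$. Its measure is therefore at least $1/(3M)$. The set for which $Q+\tau P\in A_I$ lies in the image of $U_{n+1}\cap I$. By (5.2), its measure is at most $12M(2\kappa)^{n+1}$.

Hence (5.6) holds on every line in $T$ parallel to $P$ which meets $A_I$, and it is trivial on the other such lines. By Fubini's theorem it holds in $T$. QED

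**Corollary 5.1.** *Suppose that a scale and an assisted algorithm $\mathcal A_\kappa$ are given for each $\kappa\in(0,2^{-6}]$. Let $\mathcal H$ be the set of $f\in D$ which are hard for at least one $\mathcal A_\kappa$. Then:*

1. *$\mathcal H$ is dense in $D$.*
2. *If every $\mathcal A_\kappa$ is measurable, $D\setminus\mathcal H$ is shy.*

**Proof.** By (4.3), $K$ lies in any given neighborhood of $0$ when $\kappa$ is small. So part 1 follows from Theorem 5.1.

For $j\ge2$ put $\kappa(j)=2^{-j}\kappa_{2j}$, and let $K_j$ and $\mu_j$ be the corresponding set and measure. Let $N_j$ be the Borel set of $f\in D_j$ which are not hard for $\mathcal A_{\kappa(j)}$. We claim that
$$\mu_j(N_j-f_0)\le640j^22^{-j}\qquad\text{for every }f_0\in X.\tag{5.7}$$
If $f_0+K_j$ misses $D_j$, the left side is zero. Otherwise $f_0\in D_{2j}$ by (5.3), and Theorem 5.2 applies with $M=2j$.

Let the $g_j$ be independent with distributions $\mu_j$. By (4.3), $\sum g_j$ converges in $X$ and its distribution $\mu_*$ has compact support. Conditioning on all terms but the $j$th shows that (5.7) also holds with $\mu_*$ in place of $\mu_j$. By the Borel–Cantelli lemma, every translate of $\limsup_jN_j$ is $\mu_*$-null. This set contains $D\setminus\mathcal H$, since each $f\in D$ lies in $D_j$ for all large $j$. QED

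## 6. THE OPTIMAL ERROR AFTER $n$ EVALUATIONS

We first determine how large a scale can be.

**Lemma 6.1.** *There is a constant $b=b(s)$ such that, for every $\kappa\in(0,2^{-6}]$ and $\varepsilon\in(0,1]$, some scale satisfies $\rho_0\le\varepsilon$ and*
$$\kappa^{n+1}\rho_n\ge(\kappa^b\varepsilon)^{p_n}\qquad(n\ge0).$$

**Proof.** Let $\rho_0$ be the largest power of $2$ not exceeding $\kappa^4\varepsilon$. For $n\ge1$ let $\rho_n$ be the largest power of $2$ allowed by (4.1). Then $\rho_0\ge\kappa^5\varepsilon$, and $\rho_n\ge\kappa^{5(n+1)^2}\Pi_n$ for $n\ge1$.

By (2.1), the numbers $a_n=5\sum_{j=0}^n(j+1)^2p_{n-j}$ satisfy
$$a_n=5(n+1)^2+\sum_{k=1}^nw_ka_{n-k}.$$
Induction gives $\rho_n\ge\kappa^{a_n}\varepsilon^{p_n}$. The sequence $p_n$ is nondecreasing, and $p_n\ge(1+w_2)p_{n-2}$ for $n\ge2$, where $w_2>0$. Therefore $a_n+n+1\le bp_n$ with
$$b=6\sum_{j\ge0}(j+1)^2(1+w_2)^{-\lfloor j/2\rfloor}<\infty.$$
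QED

Let $F(\varepsilon)$ be the set of pairs $(f,x_0)$ with $f\in F$ and $|x_0-\alpha_f|\le\varepsilon$.

**Theorem 6.1.** *Let $1<s\le\infty$. There are positive constants $b,c,C,\varepsilon_0$, depending only on $s$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

1. *The algorithm (3.1), which uses only values of $f$, satisfies on all of $F(\varepsilon)$*
$$|x_n-\alpha|\le(C\varepsilon)^{p_n}\qquad\text{for all }n\ge1.$$
2. *For every algorithm there is one pair in $F(\varepsilon)$ on which*
$$|x_n-\alpha|\ge(c\varepsilon)^{p_n}\qquad\text{for all }n\ge1.$$
3. *For each $\delta\in(0,1)$ there is a probability distribution on $F(\varepsilon)$ under which every randomized algorithm satisfies*
$$\Pr\bigl\{|x_n-\alpha|\ge(c\,\delta^b\varepsilon)^{p_n}\text{ for all }n\ge1\bigr\}\ge1-\delta.$$

**Proof.** Part 1 is Theorem 3.1. We may assume $\varepsilon_0\le1$.

Put $\kappa_*=\min(\kappa_2,1/640)$ and $c=\kappa_*^b$. For $\kappa\le\kappa_*$ use the scale of Lemma 6.1, and take $f_0=\mathrm{id}\in D_2$. Then $f_0+K\subset F$. With each $f\in f_0+K$ associate the left endpoint of $I_0(f)$ as starting point. The resulting pair lies in $F(\varepsilon)$.

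An algorithm started at this point is an assisted algorithm which ignores all cells after the first. On a hard function, (5.1) and Lemma 6.1 give $|x_n-\alpha|\ge(\kappa^b\varepsilon)^{p_n}$ for all $n$. Part 2 follows from Theorem 5.1 with $\kappa=\kappa_*$.

For part 3 take $\kappa=\delta\kappa_*$ and $f=f_0+g$, where $g$ has distribution $\mu$. For each value of the seed, Theorem 5.2 bounds the probability that $f$ is not hard by $640\kappa\le\delta$. Since $\mu$ does not depend on the seed, we may integrate over it. QED

**Corollary 6.1.** *For $0<\tau\le\varepsilon$ and $\varepsilon$ sufficiently small, the least number of evaluations which guarantees error at most $\tau$ on $F(\varepsilon)$ is*
$$\log_\lambda\frac{\log(1/\tau)}{\log(1/\varepsilon)}+O(1),$$
*where the $O(1)$ term is bounded in terms of $s$ alone.*

**Proof.** For small $\varepsilon$ we have $\varepsilon^2\le c\varepsilon$ and $C\varepsilon\le\varepsilon^{1/2}$. Apply parts 1 and 2 with $c'\lambda^n\le p_n\le\lambda^n$. QED

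## 7. TWO OPTIMAL ORDER THEOREMS

The constants in the definition of order may depend on $f$. A bound on the order must therefore be proved at one fixed function. We first consider iterations without memory.

**Theorem 7.1.** *Let $1<s\le\infty$, and let $\phi$ be an iteration without memory using $N\ge1$ evaluations. Then:*

1. *$p(\phi,f)\le p_N$ for a dense set of $f\in D$.*
2. *If $\phi$ is measurable, $p(\phi,f)\le p_N$ for almost every $f\in D$.*

*The iteration defined by $x_N$ in (3.1) has order at least $p_N$ at every $f\in D$. Thus the optimal order is $p_N$.*

**Proof.** The statement about (3.1) is contained in Theorem 3.1.

Fix $\kappa$ and put $n_l=(l-1)(N+1)$ for $l\ge1$. We construct a scale in blocks. Suppose the $\rho_k$ with $k<n_l$ have been chosen. Let $\rho_{n_l}=\varepsilon_l$ be a small power of $2$. For $1\le j\le N$ let $\rho_{n_l+j}$ be the largest power of $2$ allowed by (4.1).

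The product $\Pi_{n_l+j}$ equals $\prod_{k=1}^j\rho_{n_l+j-k}^{w_k}$ times a positive factor independent of $\varepsilon_l$. Induction on $j$ therefore gives $\rho_{n_l+N}\ge c_l\varepsilon_l^{p_N}$, with $c_l>0$ independent of $\varepsilon_l$. Choose $\varepsilon_l$ so small that (4.1) holds at $n_l$ and
$$\kappa^{n_l+N+1}c_l\ge\varepsilon_l^{1/l}.$$

Define $\mathcal A_\kappa$ as follows. At stage $n_l$ it takes the left endpoint $t_l$ of $I_{n_l}$. It uses its next $N$ evaluations to compute $\phi(f)(t_l)$, which it returns at stage $n_l+N$. It then makes one evaluation with the zero functional. All its other outputs are $0$. This assisted algorithm is measurable if $\phi$ is.

If $f$ is hard for $\mathcal A_\kappa$, then $0<|t_l-\alpha|\le\varepsilon_l\to0$, and by (5.1)
$$|\phi(f)(t_l)-\alpha|\ge\varepsilon_l^{p_N+1/l}\ge|t_l-\alpha|^{p_N+1/l}.$$
Hence $p(\phi,f)\le p_N$. Apply Corollary 5.1. QED

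For $s=\infty$, part 1 gives the Kung–Traub conjecture, proved by Colbrook [26]. Part 2 shows that, for a measurable iteration, the functions at which an order above $2^{N-1}$ occurs form a shy set.

The second theorem allows unlimited memory.

**Theorem 7.2.** *Let $1<s\le\infty$, and fix an algorithm and a starting point. Consider the $f\in D$ for which there is $\theta\in(0,1)$ with*
$$|x_n-\alpha_f|\ge\theta^{\lambda^n}\qquad\text{for all }n\ge1.\tag{7.1}$$

1. *These functions are dense in $D$.*
2. *If the algorithm is measurable, almost every $f\in D$ is such a function.*

**Proof.** For each $\kappa$ take the scale of Lemma 6.1 with $\varepsilon=1$. Let $\mathcal A_\kappa$ run the given algorithm from the given point, ignoring the cells. On a hard function, $|x_n-\alpha|\ge\kappa^{bp_n}\ge(\kappa^b)^{\lambda^n}$. Apply Corollary 5.1. QED

Say that a sequence $z_i$ converges to $\alpha$ with *R-order at least* $q>1$ if $|z_i-\alpha|=O(\gamma^{q^i})$ for some $\gamma\in(0,1)$.

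**Corollary 7.1.** *Consider methods with arbitrary memory which use $N$ evaluations per step. The largest R-order which such a method can guarantee, for every $f\in D$ and all sufficiently close starting points, is $\lambda^N$. In particular:*

1. *For entire functions it is $2^N$.*
2. *For $C^2$ functions it is $\bigl((1+\sqrt5)/2\bigr)^N$, and it is attained by $N$ steps of the secant method.*

**Proof.** The iterates of such a method are the outputs $x_{iN}$ of an algorithm. By Theorem 3.1, the algorithm (3.1) attains R-order $\lambda^N$.

For the upper bound we need one $f$ with arbitrarily close starting points, since the meaning of "sufficiently close" depends on $f$. Take $\kappa=\kappa_2$. Divide the stages into consecutive blocks $[n_l,n_l+N_l]$, $l\ge1$, where $n_1=0$ and $n_{l+1}=n_l+N_l+1$. We use countably many runs of the method and visit each of them in infinitely many blocks. At the first visit to a run, its starting point is the left endpoint of the current cell $I_{n_l}$. In block $l$ the assisted algorithm repeats the first $N_l$ evaluations of the run being visited, returns that run's output $x_{N_l}$, and then makes one zero evaluation. Let $N_l=lN$.

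Since the current cells shrink, the starting points tend to $\alpha$. To control the scale, we fix it afresh in each block, replacing $N_l$ by a larger multiple of $N$ where necessary. Take the single scale of Lemma 6.1 with $\varepsilon=1$, and choose the multiples $N_l$ so that $N_l\ge l\,(n_l+1)$. Theorem 5.1 supplies a hard $f\in D$. For the run visited in block $l$, it satisfies
$$|x_{N_l}-\alpha|\ge(\kappa^b)^{\lambda^{n_l+N_l}}\ge(\kappa^b)^{\lambda^{(1+1/l)N_l}}.$$
Each run obeys this inequality for infinitely many $l$, so none of them has R-order at least $q$ for any $q>\lambda^N$. QED

## 8. NUMERICAL EXAMPLE

The table gives the optimal order $p_n$ without memory for $n$ evaluations. The last column gives the optimal order $\lambda$ per evaluation with memory.

| $s$ | $p_1$ | $p_2$ | $p_3$ | $p_4$ | $p_5$ | $p_6$ | $\lambda$ |
|---|---|---|---|---|---|---|---|
| $3/2$ | 1 | 1.5 | 2 | 2.75 | 3.75 | 5.125 | 1.366… |
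| $2$ | 1 | 2 | 3 | 5 | 8 | 13 | 1.618… |
| $3$ | 1 | 2 | 4 | 7 | 13 | 24 | 1.839… |
| $4$ | 1 | 2 | 4 | 8 | 15 | 29 | 1.927… |
| $\infty$ | 1 | 2 | 4 | 8 | 16 | 32 | 2 |

For instance, the eighth order iteration of Kung and Traub with four values of $f$ keeps its order on $C^4$. On $C^3$, no iteration without memory using four evaluations can guarantee an order above seven, whichever continuous linear functionals it uses.
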